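# SUTRA: Temporal Betweenness Centrality Approximation through Spectrally Pruned Traversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce SUTRA, an algorithm that approximates the temporal betweenness of all nodes at a cost governed by the spectral norm of the temporal reachability matrix. Let $\kappa\le 1$ be this norm divided by the number $n$ of nodes. It satisfies $\zeta^2\le\kappa^2\le4\zeta$, where $\zeta$ is the fraction of temporally connected pairs. For absolute error $\varepsilon$, the MANTRA framework (Cruciani, 2024) uses $\tilde O((\hat v+\varepsilon)/\varepsilon^2)$ traversals, where $\hat v$ bounds the variance of one sample. SUTRA takes the time of $\tilde O(1+Q)$ traversals, with $Q=\kappa^2\hat v/\varepsilon^2$, for shortest, shortest-foremost and prefix-foremost paths. For the first two criteria, and for the third when no two edges enter a node simultaneously, $Q$ improves to $\sqrt Q$. In these cases $\tilde O(\kappa n)$ traversals give the exact scores. Finally, we prove that for prefix-foremost paths with simultaneous edges, algorithms that scan the edge list with $\tilde O(n)$ memory need $\tilde\Omega(Q)$ scans.

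## 1 Introduction

Betweenness centrality ranks the nodes of a network by their share of the optimal paths between other nodes. When interactions carry time stamps, paths must respect time and can be optimal in several senses. Buß et al. [4] showed that the resulting measures are polynomial-time computable for shortest, shortest-foremost and prefix-foremost paths. Exact algorithms run one traversal from each of the $n$ nodes, which is too slow for large networks.

The MANTRA framework [7] instead runs one traversal for each of

$$O\!\left(\frac{\hat v+\varepsilon}{\varepsilon^2}\,\ln\frac{\rho}{\delta\hat v}\right)\tag{1}$$

uniformly random pairs of nodes, and has error at most $\varepsilon$ at every node with probability $1-\delta$. Here $\hat v$ bounds the variance of one sample and $\rho$ is the average number of internal nodes of an optimal path. A traversal can be done in time $O(M)$, where $M$ is the size of the temporal graph [3]. To our knowledge, $M$ times (1) is the best published general bound for this task.

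Temporal networks are often poorly connected. In the data sets of [7], the fraction $\zeta$ of connected pairs is as low as $0.008$, so most uniform samples find no path. We show how to turn poor connectivity into a speedup on every such graph.

**Contributions.** We propose SUTRA (*Spectrally prUned TRAversals*). Its parameter is the *spectral connectivity rate* $\kappa$, the spectral norm of the reachability matrix divided by $n$. Put $Q=\kappa^2\hat v/\varepsilon^2$ and $L=\ln(2+\rho/(\delta\hat v))$. Our results are as follows.

(1) For all three criteria, we obtain the guarantee of MANTRA in expected time
$$O\big(M\,[\,(1+Q)L+\ln n\,\ln(n/\delta)\,]\big)$$
(Theorem 3). The leading term of (1) is thus multiplied by $\kappa^2$, which lies between $\zeta^2$ and $\min\{1,4\zeta\}$. The method is to start a pruned traversal from *every* node, with random thresholds chosen so that each edge belongs to few traversals (Section 4.1). The thresholds come from a randomized power iteration on the reachability matrix, which is never constructed (Section 4.3).

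(2) For shortest and shortest-foremost paths, the pruning is compatible with the two-sided correction of Gopalan et al. [9]. This replaces $Q$ by $\sqrt Q=\kappa\sqrt{\hat v}/\varepsilon$. The same estimator gives the exact scores in expected time $O((\kappa n+\ln^2 n)M)$, compared with $O(nM)$ in [3] (Corollary 1).

(3) Prefix-foremost paths are not symmetric under time reversal, so the correction does not apply directly. We give a linear-time search that finds one such path from every source to a given target. It extends (2) to graphs in which no two edges enter a node simultaneously, and it still helps when few pairs have several optimal paths (Corollary 2).

(4) Some restriction of this kind is necessary. For general prefix-foremost betweenness we prove a communication lower bound of $\Omega(nQ)$ bits, for large and small $\kappa$ alike (Theorem 4). It uses no complexity assumption.

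## 2 Related Work

Brunelli et al. [3] extended Brandes' accumulation [2] to compute shortest and shortest-foremost betweenness in time $O(nM)$. Santoro and Sarpe [12] gave the first sampling algorithm for temporal betweenness, and Zhang et al. [15] gave further exact and approximate algorithms. Bound (1) is the temporal version of a bound of Pellegrina and Vandin [11], from whom we take the use of $\rho$ in the union bound. Chehreghani et al. [5] exploit reachability to estimate the betweenness of a *single* node of a static digraph. Cruciani and Pellegrina [8] use importance sampling of pairs for percolation centrality, with one search per pair.

Two of our tools come from size estimation. Cohen [6] estimates the sizes of reachable sets by minima of exponential variables, and prunes searches by random labels. Woodruff and Zhang [14] estimate norms of a matrix product from rough row estimates followed by row sampling. Gopalan et al. [9] show that $r$ uniform rows and $r$ uniform columns determine the mean of a bounded matrix within $O(1/r)$. The square root in (2) comes from their idea. Our additions are the pair-dependent probabilities that produce $\kappa$, and the traversals that realize them.

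Our lower bound concerns a gap version of many instances of set disjointness. Sawettamalya and Yu [13] prove a general theorem for such gap-majority compositions. We give a direct proof of the form we need, combining the method of Hadar et al. [10] with the cut-and-paste argument of Bar-Yossef et al. [1].

## 3 Preliminaries

**Temporal Graphs and Paths.** A temporal graph $\mathcal G=(V,\mathcal E)$ has a nonempty set of directed edges $(u,w,t)$, with $u\ne w$ and a positive integer label $t$. The edges are given as a list sorted by label, which we call the *input order*. We write $n=|V|$, $N=n(n-1)$ and $M=n+|\mathcal E|$. The graph is *tie-free* if no two edges enter the same node with the same label. As usual for betweenness algorithms, arithmetic and drawing a random real take unit time.

A *temporal walk* is a walk with strictly increasing labels. It is a *path* if it repeats no node. A path from $s$ to $z$ is *foremost* if its last label is as small as possible.

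**Definition 1.** A temporal path from $s$ to $z$ is *shortest* (sh) if it has the fewest edges, *shortest-foremost* (sfm) if it has the fewest edges among the foremost paths, and *prefix-foremost* (pfm) if all its prefixes, itself included, are foremost.

**Temporal Betweenness Centrality.** Fix one criterion. Let $f_v(s,z)$ be the fraction of the optimal paths from $s$ to $z$ on which $v$ is internal. Set $f_v(s,z)=0$ if $s=z$ or there is no path. Define
$$b_v=\frac1N\sum_{s\ne z}f_v(s,z),\qquad \|g\|^2=\frac1N\sum_{s\ne z}g(s,z)^2,\qquad \operatorname{Var}(f_v)=\|f_v\|^2-b_v^2 .$$
Then $b_v$ is the temporal betweenness of $v$, and $\operatorname{Var}(f_v)\le b_v$. Let $b_{\max}=\max_v b_v$. A vector $\tilde b$ is an *$\varepsilon$-approximation* if $|\tilde b_v-b_v|\le\varepsilon$ for all $v$. As in [7], $\hat v$ and $\rho$ denote given positive numbers with
$$\max_v\operatorname{Var}(f_v)\le\hat v,\qquad \sum_v b_v\le\rho .$$
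Lemma 5 covers the case in which they are not given.

**Connectivity Rates.** The *connectivity rate* $\zeta$ is the fraction of the $N$ pairs that are joined by a temporal path.

**Definition 2.** The *reachability matrix* $A$ has $A_{sz}=1$ if $s=z$ or there is a temporal path from $s$ to $z$, and $A_{sz}=0$ otherwise. Let $\lambda$ be its largest singular value. The *spectral connectivity rate* is $\kappa=\lambda/n$.

**Lemma 1.** $\zeta\le\kappa\le\min\{1,2\sqrt\zeta\}$.

All proofs are in the appendix.

## 4 SUTRA: Approximation through Spectrally Pruned Traversals

### 4.1 Temporal Betweenness Estimator

We first single out one prefix-foremost path for each connected pair. An edge is *$s$-reachable* if it ends a temporal walk from $s$. For a node $u\ne s$ reachable from $s$, its *parent edge* is the first $s$-reachable edge entering $u$ in the input order. Following parent edges from $z$ back to $s$ gives a pfm path, the *canonical path*. Let $f^{\rm can}_v(s,z)$ be $1$ if this path exists and $v$ is internal to it, and $0$ otherwise. In a tie-free graph the canonical path is the only pfm path, so $f^{\rm can}=f$.

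Let $\phi=(\phi_v)_v$ be one of these families and let $c$ be real weights on the nodes. A *forward accumulation* from $s$ computes $\sum_z c(z)\phi_v(s,z)$ for all $v$. A *backward accumulation* from $z$ computes $\sum_s c(s)\phi_v(s,z)$ for all $v$.

**Lemma 2.** (i) Forward accumulations take linear time for $f$ under all three criteria, and for $f^{\rm can}$.

(ii) Backward accumulations take linear time for $f$ under sh and sfm, and for $f^{\rm can}$.

(iii) Deleting edges that lie on no temporal walk from $s$ to $z$ changes neither $f_v(s,z)$ nor $f_v^{\rm can}(s,z)$.

A *surrogate* is one of the following families: $\phi=0$ for any criterion, $\phi=f$ for sh and sfm, or $\phi=f^{\rm can}$ for pfm. An instance is *two-sided* if the criterion is sh or sfm, or if it is pfm and $\mathcal G$ is tie-free. On two-sided instances, $f$ itself is a surrogate.

**Definition 3.** Positive vectors $x,y\in\mathbb R^V$ are *$\Lambda$-balanced* if $Ay\le\Lambda x$ and $A^{\mathsf T}x\le\Lambda y$ entrywise.

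Fix such vectors and a *load* $r>0$. Draw independent uniform numbers $g_u,h_u\in(0,1)$ for all $u\in V$, and define
$$p_{sz}=\min\Big\{1,\frac r\Lambda\frac{y_z}{x_s}\Big\},\qquad q_{sz}=\min\Big\{1,\frac r\Lambda\frac{x_s}{y_z}\Big\},$$
$$U_{sz}=\frac{\mathbf 1[h_z\le p_{sz}]}{p_{sz}},\qquad W_{sz}=\frac{\mathbf 1[g_s\le q_{sz}]}{q_{sz}} .$$
We say that $z$ *selects the source* $s$ if $U_{sz}\ne0$, and that $s$ *selects the target* $z$ if $W_{sz}\neq0$. For a surrogate $\phi$, our estimator is
$$\tilde b_v=\frac1N\sum_{s\ne z}\Big[U_{sz}\,\phi_v(s,z)+W_{sz}\big(f_v(s,z)-U_{sz}\,\phi_v(s,z)\big)\Big].\tag{2}$$
The first term is a rough estimate made by the targets. The second is an estimate of its error made by the sources.

**Lemma 3.** Estimator (2) is unbiased, and
$$\operatorname{Var}(\tilde b_v)\le\frac{\Lambda^2}{N}\left(\frac{\|f_v-\phi_v\|^2}{r}+\frac{\|\phi_v\|^2}{r^2}\right).$$
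If $\phi=f$ and $r=\Lambda$, then $\tilde b_v=b_v$ always, even for positive $x,y$ that are not balanced.

Every node may select something, so we cannot afford a full traversal for each. It suffices to explore the edges on walks between a node and those it selects. Balance implies that each edge is then explored at most $2r$ times in expectation.

**Lemma 4.** Estimator (2) can be evaluated for all nodes in expected time $O((1+r)M)$ and space $O(M)$. For arbitrary positive $x,y$, the time is always $O(nM)$.

### 4.2 Sample Complexity Bounds

Lemma 3 involves $\|f_v\|^2$, whereas (1) involves $\operatorname{Var}(f_v)$. These agree within a factor $2$ when $\zeta\le1/2$. For larger $\zeta$ we have $\kappa=\Theta(1)$, and uniform sampling loses only a constant. We therefore define a *round* of integer load $r\geq 1$ as follows.

- If $\Lambda\le n/2$, evaluate (2), with $\phi=f$ on two-sided instances and $\phi=0$ otherwise.
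- If $\Lambda>n/2$ and the instance is not two-sided, average $f_v$ over $r$ independent uniform pairs of distinct nodes.
- If $\Lambda>n/2$ and the instance is two-sided, use the estimator of [9]. Draw $s_1,\dots,s_r,z_1,\dots,z_r$ independently and uniformly from $V$, and output
$$\frac{n}{n-1}\Big[\frac1{rn}\sum_{i,z}f_v(s_i,z)+\frac1{rn}\sum_{s,j}f_v(s,z_j)-\frac1{r^2}\sum_{i,j}f_v(s_i,z_j)\Big].\tag{3}$$

By Lemmas 2 and 4, a round takes expected time $O(rM)$. So the load plays the role of the sample size.

**Theorem 1.** Let $x,y$ be $\Lambda$-balanced and $\varepsilon,\delta\in(0,1)$. Put $\alpha=2$ on two-sided instances and $\alpha=1$ otherwise. Let
$$r=\left\lceil\Big(\frac{384\,\Lambda^2\hat v}{n^2\varepsilon^2}\Big)^{1/\alpha}\right\rceil,$$
and let $k$ be the least odd integer with $k\ge\max\{3,\log_2(2\rho/(\delta\hat v))\}$. The nodewise median of $k$ independent rounds of load $r$ is an $\varepsilon$-approximation with probability at least $1-\delta/2$.

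### 4.3 Fast Approximation of the Spectral Connectivity Rate

We need balanced vectors with small $\Lambda$. Computing $A$ would be too expensive, but Cohen's sketches [6] multiply $A$ or $A^{\mathsf T}$ by a positive vector within a factor $2$. These errors compound over $J$ steps of a power iteration. However, $\Lambda$ is obtained as a $J$-th root, so it loses only a constant factor.

**Theorem 2.** Any $\Lambda$-balanced vectors have $\Lambda\ge\lambda$. For $\delta'\in(0,1)$, one can compute positive $x,y,\Lambda$ in time $O(M\ln n\ln(n/\delta'))$ and space $O(M)$ such that, with probability at least $1-\delta'$, the vectors are $\Lambda$-balanced and $\Lambda\le3\lambda$.

### 4.4 The SUTRA Framework

> **Algorithm 1: SUTRA**
>
> **Data:** $\mathcal G$, a criterion, $\varepsilon,\delta\in(0,1)$, and the bounds $\hat v,\rho$.
>
> 1. Compute $x,y,\Lambda$ by Theorem 2 with $\delta'=\delta/(2n)$.
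> 2. Set $r$ and $k$ as in Theorem 1.
> 3. If $r\ge n$, return the exact scores, using $n$ forward accumulations.
> 4. Run $k$ independent rounds of load $r$ and return their nodewise median.

The following is our main result.

**Theorem 3.** Let $Q=\kappa^2\hat v/\varepsilon^2$ and $L=\ln(2+\rho/(\delta\hat v))$. For each of the criteria sh, sfm and pfm, SUTRA returns an $\varepsilon$-approximation with probability at least $1-\delta$. It uses space $O(M+nL)$ and expected time
$$O\big(M\,[\,(1+Q)L+\ln n\,\ln(n/\delta)\,]\big).$$
On two-sided instances, the expected time is
$$O\big(M\,[\,(1+\sqrt Q\,)L+\ln n\,\ln(n/\delta)\,]\big).$$

The algorithm does not need to know $\kappa$. If no bound on $\sum_v b_v$ is available, $\rho=n$ is valid and affects only the logarithm. A valid $\hat v$ can be found as follows.

**Lemma 5.** With probability at least $1-\delta$, a pilot run returns $\hat v>0$ with $b_{\max}\le\hat v\le3b_{\max}+2\varepsilon$. Its expected time is that of Theorem 3 with $Q=\kappa^2/\varepsilon$ and $L=\ln(n/\delta)$.

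Other choices of load and surrogate give two more consequences.

**Corollary 1.** On two-sided instances, a randomized algorithm that never errs computes all scores exactly in expected time $O((\kappa n+\ln^2n)M)$.

**Corollary 2.** Consider pfm. Suppose we are given $\hat b\ge b_{\max}$ and $\theta$ such that at most $\theta N$ pairs have more than one pfm path. Then an $\varepsilon$-approximation can be computed with probability $1-\delta$ in expected time
$$O\Big(M\ln\frac n\delta\,\Big[\ln n+\frac{\kappa\sqrt{\hat b}}{\varepsilon}+\frac{\kappa^2\theta}{\varepsilon^2}\Big]\Big).$$

## 5 Evaluation of the Bounds

This section is analytical. We have not run experiments.

**Comparison with uniform sampling.** A useful accuracy is $\varepsilon=\eta\,b_{\max}$ for a small $\eta$. With $\hat v=b_{\max}$, bound (1) is of order $1/(\eta^2b_{\max})$ up to its logarithm, whereas $Q\le4\zeta/(\eta^2b_{\max})$. In Table 1 of [7], $\zeta$ varies by a factor of about $100$, but $b_{\max}/\zeta$ stays between $0.06$ and $0.24$ for all eleven networks and all three criteria. In this regime SUTRA needs the time of $\tilde O(1/\eta^2)$ traversals, or $\tilde O(1/\eta)$ on two-sided instances, however small $\zeta$ is.

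The gain can be polynomial even against (3). Consider a graph with three nontrivial components. In the first, about $\sqrt n$ sources reach about $\sqrt n$ targets through a node $v$. In the second, about $n/3$ nodes send an edge to a node $u$, which later sends many edges to one other node. The third is the reversal of the second.

Here $\zeta$, $b_v$ and $b_{\max}$ are all $\Theta(1/n)$. For $\varepsilon=b_v/2$, $\hat v=b_{\max}$ and constant $\delta$, SUTRA takes time $O(M\ln^2 n)$. Uniform sampling needs $\Omega(n)$ pairs, or $\Omega(\sqrt n)$ roots of full traversals, before it is likely to see a path through $v$. A constant fraction of those full traversals explore $\Omega(M)$ edges.

**Optimality for prefix-foremost paths.** Split the edge list at some time. Give the earlier edges to Alice and the later ones to Bob.

**Theorem 4.** There is a constant $K_0$ such that the following holds for all integers $m\ge1$ and $B\ge K\ge K_0$. Put
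$$n=7mB,\qquad \hat v=1/m^2,\qquad \varepsilon=1/(200\,m^2\sqrt K).$$
There is a family of $n$-node temporal graphs with labels at most $12$ on which $\kappa=\Theta(1/m)$ and, for pfm, $b_{\max}\le\hat v$. In particular $Q=\Theta(K)$. If Alice holds the edges with labels at most $2$, any randomized protocol by which Bob obtains an $\varepsilon$-approximation of the pfm betweenness with probability $2/3$ exchanges $\Omega(nQ)$ bits.

Consider an algorithm that scans the sorted edge list in either direction, carries $n\operatorname{polylog}n$ bits, and may store any data next to the current edge. Alice and Bob can simulate it by passing its memory once per scan. Hence it needs $Q/\operatorname{polylog}n$ scans, no matter how many sources a scan serves or how they are chosen. In particular, such algorithms cannot achieve $\sqrt Q$ for general pfm.

Conversely, a round with $\phi=0$ passes $O(1)$ numbers across the split for each node and each pruned traversal containing that node at that time. By inequality (4) in the appendix, these are $O(rn)$ numbers in expectation. A uniform pair, or one sketch in Theorem 2, needs $O(n)$ numbers. So SUTRA matches Theorem 4 up to logarithmic factors and the word length. Theorem 4 is not a lower bound on time with random access to the input.

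## 6 Conclusions

SUTRA multiplies the leading term of the MANTRA bound by $\kappa^2$ for all three criteria, and takes the square root of the resulting polynomial factor on two-sided instances. For prefix-foremost paths with ties, its bound is essentially optimal among scanning algorithms when $\hat v=\Theta(\kappa^2)$. We leave open whether it remains optimal when $\hat v$ is much smaller than $\kappa^2$. It would also be useful to replace the median by a data-dependent stopping rule and to test the method in practice.

# Appendix

## A Missing Proofs

We use the standard time-expanded graph $H$. Each node $u$ has a directed chain of *states*. The chain begins with $\mathrm{start}(u)$ and ends with $\mathrm{end}(u)$. In between it has one state for each departure from $u$ and each arrival at $u$, sorted by label, with departures before arrivals at equal labels. Each temporal edge gives an *edge arc* from its departure state to its arrival state.

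The graph $H$ is acyclic, has $2M$ states, and has in-degree and out-degree at most $2$. It can be built and topologically sorted in time $O(M)$. Its paths from $\mathrm{start}(s)$ to $\mathrm{end}(z)$ correspond bijectively to the temporal walks from $s$ to $z$, including the empty walk when $s=z$. Such a path therefore exists exactly when $A_{sz}=1$.

**Proof of Lemma 1.** We have $\lambda\ge\mathbf 1^{\mathsf T}A\mathbf 1/n=1+\zeta(n-1)\ge\zeta n$, and $\lambda\le\|A\|_F\le n$. Since $\zeta N\ge1$, also $\lambda\le1+\|A-I\|_F=1+\sqrt{\zeta N}\le2n\sqrt\zeta$. ∎

**Proof of Lemma 2.** We recall Brandes' accumulation [2] in an acyclic graph with arc costs, a root $o$ and vertex weights $c$. One pass in topological order gives the number $\sigma(w)$ of cheapest paths from $o$ to each reachable $w$, and marks as *tight* the arcs on such paths. A reverse pass computes
$$\psi(w)=\frac{c(w)}{\sigma(w)}+\sum_{w\to w'\text{ tight}}\psi(w').$$
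Unrolling the recurrence shows that, for a tight arc $w\to w'$, the product $\sigma(w)\psi(w')$ is the sum over all $t$ of $c(t)$ times the fraction of cheapest $o$–$t$ paths using that arc.

*Criteria sh and sfm.* Give cost $1$ to the edge arcs of $H$ and cost $0$ to the chain arcs. Add a sink $\bar z$ for each node $z$. For each edge $(u,z,t)$, add an arc from its departure state to $\bar z$, of cost $0$ for sh and $tM$ for sfm. Paths from $\mathrm{start}(s)$ to $\bar z$ correspond to nonempty temporal walks, and these have fewer than $M$ edges.

For $s\ne z$, removing a closed subwalk reduces the number of edges and does not delay the arrival. So the cheapest paths correspond exactly to the optimal temporal paths. Their internal nodes are the heads of the edges whose edge arcs they use, each occurring once. Accumulating from $\mathrm{start}(s)$ with weights on the sinks $\bar z$, $z\ne s$, gives (i). Accumulating from $\bar z$ in the reversed graph with weights on the states $\mathrm{start}(s)$, $s\neq z$, gives (ii).

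*Criterion pfm, forward.* One scan computes the earliest arrival times $\tau(u)$ from $s$, with $\tau(s)=0$. The pfm paths from $s$ are exactly the paths formed by edges $(u,w,t)$ with $\tau(u)<t=\tau(w)$. Accumulate in this acyclic graph with zero costs. For $f^{\rm can}$, keep only the parent edges.

*Canonical paths, backward.* Fix $z$. We run a depth-first search on edges, where "first" refers to the input order. While some edge entering $z$ is unvisited, visit the first one. Visiting $e=(u,w,t)$ consists of two steps.

1. If $u\ne z$ and $u$ has no *anchor*, make $e$ the anchor of $u$.
2. While there is an unvisited edge entering $u$ with label less than $t$, visit the first one.

The visited edges entering a node always form a prefix of its list. With one pointer per node, the search takes linear time.

Labels strictly decrease from the bottom of the recursion stack to its top. When the visit of $(u,w,t)$ finishes, all edges entering $u$ with label less than $t$ have been visited. None is on the stack, so all are finished. By induction, if a temporal walk ends with a finished edge, then all its edges are finished. In particular, every $s\ne z$ that reaches $z$ receives an anchor.

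Consider the moment at which $s$ receives its anchor. No edge leaving $s$ was visited earlier, so no finished edge is $s$-reachable. The stack, read from the top, is a temporal walk from $s$ to $z$ that does not return to $s$. Let $e$ be one of its edges, with head $w$, and let $e'$ enter $w$ and precede $e$ in the input order. Then $e'$ was visited before $e$, and its label is at most that of $e$. So $e'$ was not on the stack when $e$ was pushed. Hence $e'$ is finished and is not $s$-reachable. This shows that $e$ is the parent edge of $w$, so the stack is the canonical path.

Place the weight $c(s)$ on the anchor of $s$, and compute subtree sums in the search forest. Then $\sum_s c(s)f^{\rm can}_v(s,z)$ is the total of these sums over the non-root edges with head $v$.

*Part (iii).* For sh and sfm, optimality depends only on the set of $s$–$z$ paths, which is unchanged.

A pfm path from $s$ to $z$ survives and remains pfm, because deletions cannot make an arrival earlier. If an $s$–$z$ path is not pfm, some other path reaches one of its nodes earlier. That path followed by the remaining suffix is an $s$–$z$ walk, so it survives, and the original path is still not pfm.

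Finally, the canonical path survives and its edges remain $s$-reachable, while no edge becomes $s$-reachable. So it remains canonical. ∎

**Proof of Lemma 3.** Put $\beta=r/\Lambda$ and omit the index $v$. Rearranging (2) gives $N(\tilde b-b)=S_1-S_2$, where
$$S_1=\sum_{s\ne z}(W_{sz}-1)(f-\phi)(s,z),\qquad S_2=\sum_{s\ne z}(U_{sz}-1)(W_{sz}-1)\,\phi(s,z).$$
The variable $U_{sz}$ depends only on $h_z$, and $W_{sz}$ only on $g_s$. Both have mean $1$, and
$$\operatorname{Var}(U_{sz})=\frac1{p_{sz}}-1\le\frac{x_s}{\beta y_z},\qquad \operatorname{Var}(W_{sz})=\frac1{q_{sz}}-1\le\frac{y_z}{\beta x_s}.$$
Thus $\mathbf E S_1=0$ and $\mathbf E[S_2\mid g]=0$. Since $S_1$ is a function of $g$, the estimator is unbiased and $\mathbf E[S_1S_2]=0$.

In $S_1$, the contributions of different sources are independent. By Minkowski's inequality and Cauchy–Schwarz, the contribution of $s$ has variance at most
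$$\Big(\sum_{z:A_{sz}=1}|(f-\phi)(s,z)|\sqrt{\frac{y_z}{\beta x_s}}\Big)^2\le\frac{(Ay)_s}{\beta x_s}\sum_z(f-\phi)(s,z)^2 .$$
Balance gives $\mathbf E S_1^2\le(\Lambda/\beta)N\|f-\phi\|^2$.

In $S_2$, the product of the random factors of the pairs $(s,z)$ and $(s',z')$ has expectation
$$\mathbf E[(U_{sz}-1)(U_{s'z'}-1)]\cdot\mathbf E[(W_{sz}-1)(W_{s'z'}-1)].$$
The first factor vanishes if $z\ne z'$, and the second if $s\ne s'$. For equal pairs the product is at most $\beta^{-2}$, because $x_s$ and $y_z$ cancel. Hence $\mathbf E S_2^2\le\beta^{-2}N\|\phi\|^2$. Adding the two bounds and dividing by $N^2$ gives the claimed variance.

If $\phi=f$, then $S_1=0$. If $\beta=1$, each pair has $p_{sz}=1$ or $q_{sz}=1$, so $S_2=0$. ∎

**Proof of Lemma 4.** For a state $w$ of $H$, let $\mathrm{In}(w)$ be the set of nodes $s$ such that $\mathrm{start}(s)$ reaches $w$. Let $\mathrm{Out}(w)$ be the set of nodes $z$ such that $w$ reaches $\mathrm{end}(z)$. Both sets are nonempty. One pass over $H$ computes all the values
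$$\underline x(w)=\min_{s\in\mathrm{In}(w)}x_s ,$$
which do not increase along arcs.

A target $z$ selects the source $s$ exactly when $x_s\le\beta y_z/h_z$, where $\beta=r/\Lambda$. Define
$$H_z=\{w:\ z\in\mathrm{Out}(w),\ \underline x(w)\le\beta y_z/h_z\}.$$
This is the set of states on paths from the selected sources to $\mathrm{end}(z)$. If $w\in H_z$, every path from $w$ to $\mathrm{end}(z)$ lies in $H_z$. So a backward search from $\mathrm{end}(z)$ that stops at states violating the threshold lists $H_z$. Since degrees are bounded, it takes time $O(1+|H_z|)$.

Fix $w$, and let $s\in\mathrm{In}(w)$ attain $\underline x(w)$. Every $z\in\mathrm{Out}(w)$ has $A_{sz}=1$. Therefore
$$\sum_z\Pr[w\in H_z]\le\sum_{z\in\mathrm{Out}(w)}\frac{\beta y_z}{x_s}\le\frac{\beta(Ay)_s}{x_s}\le r.\tag{4}$$
Symmetrically, let $H^s$ be the set of states on paths from $\mathrm{start}(s)$ to the targets selected by $s$. A forward search lists it using the values $\min_{z\in\mathrm{Out}(w)}y_z$. The inequality $A^{\mathsf T}x\le\Lambda y$ gives (4) for these sets too. The expected total size of all the sets $H_z$ and $H^s$ is thus at most $4rM$.

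Let $\mathcal E_z$ and $\mathcal E^s$ consist of the temporal edges with both states in $H_z$ and $H^s$, respectively. For each $z$, run a backward accumulation of $\phi$ in $\mathcal E_z$ with weights $U_{sz}$. For each $s$, run two forward accumulations in $\mathcal E^s$: one of $f$ with weights $W_{sz}$, and one of $\phi$ with weights $-W_{sz}U_{sz}$. Whenever a pair has nonzero weight, all its walks lie in the subgraph used. By Lemma 2(iii), the results add up to $N\tilde b_v$.

It remains to put each subgraph in input order. Collect the edge lists of successive searches until their total length reaches $M$, so that it is at most $2M$, and bucket-sort the batch in time $O(M)$. Only the last batch can be shorter than $M$. Each accumulation touches only the nodes in its subgraph, and each weight is computed in constant time. The total time is $O(M+\sum_z|H_z|+\sum_s|H^s|)$ and the space is $O(M)$. This gives both time bounds. ∎

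**Proof of Theorem 1.** We first show that the output $\tilde b_v$ of one round is unbiased and satisfies
$$\operatorname{Var}(\tilde b_v)\le\frac{24\,\Lambda^2}{n^2r^\alpha}\operatorname{Var}(f_v).\tag{5}$$

Suppose $\Lambda\le n/2$. By Lemma 1 and the first claim of Theorem 2, proved below, $\zeta\le1/2$. Cauchy–Schwarz gives $b_v^2\le\zeta\|f_v\|^2$, so $\|f_v\|^2\le2\operatorname{Var}(f_v)$. Now (5) follows from Lemma 3 and $N\ge n^2/2$.

Suppose $\Lambda>n/2$. It suffices to bound the variance by $6\operatorname{Var}(f_v)/r^\alpha$, which is immediate for uniform pairs. For (3) we argue as in [9]. Let $F$ be the orthogonal projection of $f_v$ onto the functions on $V\times V$ with zero row and column means. Explicitly, $F$ is $f_v$ minus its row and column means plus its overall mean. The error of (3) equals
$$-\frac{n}{n-1}\cdot\frac1{r^2}\sum_{i,j}F(s_i,z_j).$$
The summands have mean zero and are pairwise uncorrelated. Since $F$ is also the projection of $f_v-b_v$, its mean square is at most $\operatorname{Var}(f_v)+b_v^2/n$, the last term coming from the diagonal. The function $f_v$ vanishes on the fraction $2/n$ of pairs having $v$ as an endpoint, so $\operatorname{Var}(f_v)\ge2b_v^2/n$. The variance of (3) is thus at most $4\cdot\frac32\operatorname{Var}(f_v)/r^2$. This proves (5).

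By (5) and Chebyshev's inequality, one round errs at $v$ by more than $\varepsilon$ with probability $\pi_v\le\operatorname{Var}(f_v)/(16\hat v)$. The median errs only if more than half the rounds do. This has probability at most
$$2^k\pi_v^{k/2}\le2^{-k}\big(\operatorname{Var}(f_v)/\hat v\big)^{k/2}\le2^{-k}\,b_v/\hat v .$$
The sum over all $v$ is at most $2^{-k}\rho/\hat v\le\delta/2$. ∎

**Proof of Theorem 2.** The symmetric matrix
$$\bar A=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$$
has norm $\lambda$ and a nonnegative eigenvector $e\neq0$ for the eigenvalue $\lambda$. Balance means $\bar Au\le\Lambda u$ for $u=(x,y)$. In that case $\lambda e^{\mathsf T}u=e^{\mathsf T}\bar Au\le\Lambda e^{\mathsf T}u$, so $\Lambda\ge\lambda$.

Given a positive vector $w\in\mathbb R^V$, assign each node $z$ an independent exponential variable of rate $w_z$. One backward pass over $H$ finds, for every $s$, the minimum of these variables over $\{z:A_{sz}=1\}$. This minimum is exponential with rate $(Aw)_s$.

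Let $J=\lceil\log_2(2n)\rceil$. By the Chernoff bound, the average of $O(\ln(n/\delta'))$ independent copies lies between $2/3$ and $4/3$ times its mean, except with probability $\delta'/(2nJ)$. Dividing $4/3$ by the average then gives a number in $[(Aw)_s,2(Aw)_s]$. Forward passes do the same for $A^{\mathsf T}$.

Start from $u_0=\mathbf 1\in\mathbb R^{2n}$ and apply this procedure $J$ times with fresh randomness. With probability at least $1-\delta'$, the resulting positive vectors satisfy
$$\bar Au_j\le u_{j+1}\le2\bar Au_j\qquad(0\le j<J).$$
Output
$$\Lambda=\|u_J\|_\infty^{1/J},\qquad (x,y)=u=\sum_{j=0}^{J-1}\Lambda^{-j}u_j .$$
Since $\Lambda^{-J}u_J\le\mathbf 1=u_0$, we get
$$\bar Au\le\Lambda\sum_{j=1}^{J}\Lambda^{-j}u_j\le\Lambda u .$$
Moreover $u_J\le2^J\bar A^J\mathbf 1$, so $\|u_J\|_\infty\le(2\lambda)^J\sqrt{2n}$ and $\Lambda\le2\sqrt2\,\lambda<3\lambda$. The time is $O(JM\ln(n/\delta'))$.

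Storing every $u_j$ would take $O(nJ)$ space. To use only $O(M)$, run the iteration twice, each time with failure probability $\delta'/2$ and with the factor $2$ tightened to $1.1$. This changes only the constant in the number of copies. The first run keeps only the current vector and sets $\Lambda=1.5\sqrt2\,\|u_J\|_\infty^{1/J}/\sqrt2=1.5\,\|u_J\|_\infty^{1/J}$, so that $\Lambda\le1.65\sqrt2\,\lambda<3\lambda$. The second run produces vectors $u_j'$ and adds up $u=\sum_{j<J}\Lambda^{-j}u'_j$ as it goes. We have $u'_J\le1.1^J\bar A^J\mathbf 1\le1.1^Ju_J\le\Lambda^J\mathbf 1$. So the calculation above again gives $\bar Au\le\Lambda u$. ∎

**Proof of Theorem 3.** Step 1 fails with probability at most $\delta/(2n)$. If it succeeds, Theorem 1 bounds the error probability by $\delta/2$. In that case $\Lambda\le3\kappa n$, so $r=O(1+Q^{1/\alpha})$. Also $k=O(L)$, and Step 3 or Step 4 takes expected time $O(krM)$.

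If Step 1 fails, the remaining steps take time $O(knM)$, which adds $O(kM)$ to the expectation. Step 1 itself takes time $O(M\ln n\ln(n/\delta))$. The medians need time and space $O(nk)$. ∎

**Proof of Lemma 5.** Run Algorithm 1 with $\varepsilon$ in place of $\hat v$ in the formula for $r$, and with $k$ the least odd integer at least $\log_2(2n/\delta)$. By (5), a round has variance at most $\varepsilon b_v/16$ at $v$. Its error exceeds $\sqrt{\varepsilon b_v}$ with probability at most $1/16$, and that of the median with probability at most $2^{-k}$. So with probability $1-\delta$, all nodes satisfy
$$|\tilde b_v-b_v|\le\sqrt{\varepsilon b_v}\le(\varepsilon+b_v)/2 .$$
This gives $b_v\le2\tilde b_v+\varepsilon\le3b_v+2\varepsilon$. Return $\hat v=\varepsilon+2\max\{0,\max_v\tilde b_v\}$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $\delta'=1/n$, and evaluate (2) with $\phi=f$ and $r=\Lambda$. By Lemma 3 the result is always exact. By Lemma 4 the evaluation takes expected time $O(\lambda M)+\frac1n\,O(nM)$. ∎

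**Proof of Corollary 2.** Apply Theorem 2 with $\delta'=\delta/(2n)$, and use (2) with $\phi=f^{\rm can}$. The functions $f_v$ and $\phi_v$ take values in $[0,1]$ and differ on at most $\theta N$ pairs. Hence $\|f_v-\phi_v\|^2\le\theta$ and $\|\phi_v\|^2\le\hat b+\theta$. For $r\ge1$, Lemma 3 bounds the variance by $2(\Lambda/n)^2(\hat b/r^2+2\theta/r)$. This is at most $\varepsilon^2/16$ for some $r=O(1+\kappa\sqrt{\hat b}/\varepsilon+\kappa^2\theta/\varepsilon^2)$. Take the median of $O(\ln(n/\delta))$ evaluations, and conclude as for Theorem 3. ∎

## B The Lower Bound for Prefix-Foremost Paths

Notation introduced in this section is local to it. Alice and Bob each hold $m$ Boolean matrices with $K$ rows and $B$ columns. Let $Z_j$ be the number of rows in which their $j$-th matrices have a common one. Call $j$ *light* if these two matrices have at most $2K$ common ones in total.

**Lemma 6.** Let $K$ and $B$ exceed a sufficiently large constant. Suppose a public-coin protocol gives Bob numbers $\tilde Z_1,\dots,\tilde Z_m$ such that, for every input and every light $j$, $|\tilde Z_j-Z_j|\le\sqrt K$ with probability at least $2/3$. Then it exchanges $\Omega(mKB)$ bits.

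**Proof.** Put $R=mKB$, $p=1/B$ and $\gamma=100/\sqrt K$. Number the $R$ coordinates so that each matrix is an interval. Write $X_i,Y_i$ for the players' bits.

*Step 1: the distributions.* Coordinates are independent, and each has a hidden fair bit $d_i$. In a *null* coordinate with $d_i=0$, the bits $X_i$ and $Y_i$ are independent with means $1/2$ and $2p$. If $d_i=1$, their roles are exchanged. A *biased* coordinate is obtained by adding $\gamma p$ to the conditional probabilities of $00$ and $11$, and subtracting it from those of $01$ and $10$. This preserves the marginals given $d_i$.

Under $\mu$, all coordinates are biased. Under $\nu_j$, those of matrix $j$ are null and the others are biased.

A row contains a common one with probability $1-(1-p)^B$ if it is null, and $1-(1-(1+\gamma)p)^B$ if it is biased. The difference is at least $\gamma(1-2p)^{B-1}\ge\gamma/10$. So the means of $Z_j$ under $\mu$ and $\nu_j$ differ by at least $10\sqrt K$. Under either law, Chebyshev's inequality shows that $Z_j$ is within $3\sqrt K$ of its mean except with probability $1/36$, and that $j$ is light except with probability $1/100$. Comparing $\tilde Z_j$ with the midpoint of the two means therefore identifies the law with probability above $0.6$.

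Let Bob append these $m$ comparison bits to the transcript $\Pi$, and let $C$ be its maximum length. By averaging, we can fix the coins so that the total variation distance between the laws of $\Pi$ under $\mu$ and $\nu_j$ is at least $1/5$ on average over $j$. Pinsker's inequality and convexity give
$$\sum_j D(\mu_\Pi\,\|\,\nu_{j,\Pi})\ge2m/25.\tag{6}$$
Here $D$ is relative entropy in nats. All mutual informations below are under $\mu$.

*Step 2: reduction to single coordinates.* This step follows [10]. For an interval $S$ of coordinates, let $F_S=(d,X_{<S},Y_{>S})$. Given $F_S$ and $(X_S,Y_S)=(x,y)$, the remaining inputs $X_{>S}$ and $Y_{<S}$ are independent, and their laws do not depend on $x,y,d_S$. Each transcript corresponds to a rectangle of inputs. Hence
$$\Pr[\Pi=\pi\mid F_S,\,X_S=x,\,Y_S=y]=a(x)\,a'(y),\tag{7}$$
where $a,a'$ depend on $\pi$ and $F_S$, but not on $d_S$.

Let $S$ be the interval of matrix $j$. Then (7) is the same under $\mu$ and $\nu_j$. So the relative entropy between the two laws of $(X_S,Y_S,F_S,\Pi)$ equals $\sum_{i\in S}I(X_i;Y_i\mid d_i)$. Also by (7), $X_S$ and $Y_S$ are independent under $\nu_j$ given $(\Pi,F_S)$. Relative entropy with respect to a product law is at least the mutual information, so the chain rule yields
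$$\sum_{i\in S}I(X_i;Y_i\mid d_i)\ge D(\mu_\Pi\|\nu_{j,\Pi})+I(X_S;Y_S\mid\Pi,F_S).$$
Put $T_i=(\Pi,d_{-i},X_{<i},Y_{>i})$. Expanding the last term by the chain rule and dropping nonnegative terms bounds it below by $\sum_{i\in S}I(X_i;Y_i\mid T_i,d_i)$. With (6), we obtain
$$2m/25\le\sum_{i=1}^R\Delta_i,\qquad \Delta_i=I(X_i;Y_i\mid d_i)-I(X_i;Y_i\mid T_i,d_i).\tag{8}$$

*Step 3: what the transcript reveals about a coordinate.* Let
$$J_i=I(T_i;X_i\mid Y_i,d_i)+I(T_i;Y_i\mid X_i,d_i).$$
By independence of the coordinates, $J_i\le I(\Pi;X_i\mid X_{<i},Y,d)+I(\Pi;Y_i\mid Y_{>i},X,d)$. The chain rule gives $\sum_iJ_i\le2C$.

Let $P^{xy}$ be the law of $T_i$ given $(X_i,Y_i)=(x,y)$. By (7) with $S=\{i\}$, it does not depend on $d_i$, and pointwise
$$P^{00}P^{11}=P^{01}P^{10}.\tag{9}$$
The event $\{d_i=0,Y_i=0\}$ has probability at least $1/4$. Given this event, each value of $X_i$ has probability at least $1/3$. The squared Hellinger distance $h^2$ is at most the relative entropy, so the triangle inequality gives $h(P^{00},P^{10})=O(\sqrt{J_i})$. Symmetrically, $h(P^{00},P^{01})=O(\sqrt{J_i})$. By (9), $h(P^{00},P^{11})=h(P^{01},P^{10})$, which is the cut-and-paste identity of [1]. Therefore all four laws are within total variation distance $\tau=O(\sqrt{J_i})$ of each other.

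*Step 4: one coordinate.* We claim that $\Delta_i=O(p\gamma^2(\gamma+p+\tau))$ as an upper bound. By symmetry, condition on $d_i=0$, and drop the index $i$. The probabilities of $(X,Y)=11,\,01,\,00,\,10$ are
$$p(1+\gamma),\qquad p(1-\gamma),\qquad \tfrac12-p+\gamma p,\qquad \tfrac12-p-\gamma p .$$
Writing $D$ also for the relative entropy of two Bernoulli laws, a Taylor expansion gives
$$I(X;Y)=2p\,D\big(\tfrac{1+\gamma}2\big\|\tfrac12\big)+(1-2p)\,D\big(\tfrac12-\tfrac{\gamma p}{1-2p}\big\|\tfrac12\big)=p\gamma^2(1+O(\gamma+p)).\tag{10}$$

Let $a_y=\Pr[X=1\mid Y=y,T]$ and $w=\Pr[Y=0\mid T]$. By (9), conditioning on $T$ preserves the odds ratio. That is, when $0<w<1$,
$$a_1(1-a_0)=\Gamma\,a_0(1-a_1),\qquad \Gamma=\frac{\Pr[11]\Pr[00]}{\Pr[01]\Pr[10]}\ge\frac{1+\gamma}{1-\gamma}.$$
Hence $a_1-a_0=a_1(1-a_0)(1-1/\Gamma)\ge0$. Using $a_0\le a_1$ in this expression, we get
$$a_1-\Pr[X=1\mid T]=w(a_1-a_0)\ge\frac{2\gamma}{1+\gamma}\,w\,a_1(1-a_1).$$
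The outer inequality is trivial when $w=0$. Let $\mathbf E_1$ denote expectation given $Y=1$, and put $u=4a_1(1-a_1)\in[0,1]$. Keeping only the event $Y=1$ and applying Pinsker's inequality,
$$I(X;Y\mid T)\ge\frac{p\gamma^2}{(1+\gamma)^2}\,\mathbf E_1[(uw)^2]\ge\frac{p\gamma^2}{(1+\gamma)^2}\big(1-2\mathbf E_1[1-u]-2\mathbf E_1[1-w]\big).$$

The law of $T$ and its law given $Y=1$ are both mixtures of the $P^{xy}$, so they are within distance $\tau$. Thus $\mathbf E_1[1-w]\le\Pr[Y=1]+\tau=2p+\tau$. Also $1-u=(2a_1-1)^2\le|2a_1-1|$, so
$$\mathbf E_1[1-u]\le\sum_t\Big|\tfrac{1+\gamma}2P^{11}(t)-\tfrac{1-\gamma}2P^{01}(t)\Big|\le\tau+\gamma .$$
Together with (10), this proves the claim.

*Step 5: conclusion.* Substitute the claim in (8), and use $Rp\gamma^2=10^4m$ and $\sum_i\sqrt{J_i}\le\sqrt{2CR}$. This gives
$$2/25\le O\big(\gamma+p+\sqrt{C/R}\big).$$
For large $K$ and $B$ it follows that $C=\Omega(R)$, and the $m$ appended bits are negligible. ∎

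**Proof of Theorem 4.** We build one component for each of the $m$ pairs of matrices $X,Y$. Let $\ell=\lfloor B/K\rfloor\ge B/(2K)$. The component has the following nodes:

- $s_1,\dots,s_K$, each with $\ell-1$ private feeder nodes;
- $v,c_1,c_2$, and two sets $L_1,L_2$ of $B$ nodes each;
- $u_1,\dots,u_B$ and $u'_1,\dots,u'_B$;
- $z$ and $B-1$ leaves.

These are at most $6B+3$ nodes, and we pad to $7B$ with isolated ones. The edges are as follows.

| Label | Edges |
|---|---|
| 1 | from each feeder to its $s_i$ |
| 2 | $s_i\to u_j$ whenever $X_{ij}=0$ |
| 3 | $s_i\to u'_j$ whenever $Y_{ij}=0$ |
| 4 | $s_i\to v$ for all $i$ |
| 5, 6, 7, 8 | all edges $v\to L_1$, $L_1\to c_1$, $c_1\to L_2$, $L_2\to c_2$, respectively |
| 9, 10, 11 | $c_2\to u_j$, $u_j\to u'_j$, $u'_j\to z$ for all $j$, respectively |
| 12 | from $z$ to each leaf |

Each player can construct his or her edges alone. The matrix $A$ is block diagonal with blocks of size $7B$, so $\lambda\le7B$ and $b_{\max}\le1/m^2$. Each block contains an all-ones submatrix with $K\ell\ge B/2$ rows and $B$ columns, so $\lambda\ge B/\sqrt2$. Thus $\kappa=\Theta(1/m)$.

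Only the $s_i$ and their feeders have paths through $v$, and each feeder contributes as much as its $s_i$. From $s_i$, all paths to the $2B+2$ nodes of $L_1\cup L_2\cup\{c_1,c_2\}$ pass through $v$, and there are $B^2$ pfm paths to $c_2$.

If $X_{ij}=0$, the only pfm path to $u_j$ is the direct edge. Otherwise there are $B^2$, all through $v$. Likewise, there are $B^2$ pfm paths to $u'_j$, all through $v$, if $X_{ij}=Y_{ij}=1$. In every other case there is exactly one, and it avoids $v$.

All edges entering $z$ have the same label. So if row $i$ has $k_i$ common ones, the fraction of pfm paths from $s_i$ to $z$, or to any leaf, that pass through $v$ is
$$G(k_i)=\frac{k_iB^2}{k_iB^2+B-k_i}.$$
This is $0$ if $k_i=0$, and lies in $[1-1/B,1]$ otherwise. Writing $|X|$ for the number of ones of $X$, we obtain
$$\frac{N b_v}{\ell B}-\frac{K(2B+2)+|X|}{B}=\sum_iG(k_i)+\frac1B\sum_ik_i .$$
Since $K\le B$, for a light pair the right side is within $2$ of the number of rows with a common one. An error of $\varepsilon$ in $b_v$ changes the left side by at most
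$$\frac{\varepsilon n^2}{\ell B}\le98\,\varepsilon m^2K<\frac{\sqrt K}2 .$$

Alice sends the $m$ values $|X|$, using $O(m\log(KB))$ bits. For $K\ge16$, an $\varepsilon$-approximation then gives Bob the estimates required in Lemma 6. Hence the protocol exchanges $\Omega(mKB)=\Omega(nK)=\Omega(nQ)$ bits. ∎
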